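# WELL-BEHAVIOR OF AVERAGED CHEBYSHEV AND FABER METHODS FOR NON-HERMITIAN LINEAR SYSTEMS UNDER A RESOLVENT CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Woźniakowski proved that the Chebyshev method for $Ax+g=0$, $A=A^*>0$, is numerically stable, and observed that it is not well-behaved. We prove well-behavior, without symmetry or normality, for a modified algorithm which averages the iterates and updates the residual in working precision $\zeta$. Suppose that the $\varepsilon$-pseudospectrum of $A$ lies in a known ellipse excluding the origin, and that $\varepsilon$ exceeds a fixed multiple of the rounding level of one step. Then the computed vector solves a system perturbed by $O(\zeta\|A\|)$, with a constant independent of the condition number and of the nonnormality. The theorem also covers splittings and stationary Faber methods; the latter generally need long recurrences. For convex enclosures of the numerical range, separated from the origin by a fixed multiple of the rounding level, the number of steps is worst-case optimal among Krylov methods up to a constant factor.

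## 1. INTRODUCTION

Let $\alpha$ solve $Ax+g=0$, let $\zeta$ be the relative computer precision, and let $\kappa(A)=\|A\|\,\|A^{-1}\|$. A method is *numerically stable* if its error is of order $\zeta\kappa(A)\|\alpha\|$. It is *well-behaved*, or backward stable, if its result solves exactly a system whose matrix is perturbed by $O(\zeta\|A\|)$. The second property implies the first.

Woźniakowski (1975, Theorem 5.1) studied the Chebyshev method on $[a,b]$ for $A=A^*>0$, $\|A\|\le b$. With $\mu=\min(a,\lambda_{\min})$, he proved that the limiting error is of order $\zeta(b/\mu)\|\alpha\|$ when $\zeta b/\mu$ is small. His proof sums the norms of the polynomials which propagate the rounding errors. For a nonnormal matrix these polynomials, and the iterates themselves, can grow enormously before they decay.

Later work treats parts of this difficulty. The iterative refinement theorem of Jankowski and Woźniakowski (1977) makes a stable method well-behaved if $\zeta\kappa(A)^2$ is at most of order one. Golub and Overton (1988) bound the error of inexact nonsymmetric Chebyshev iteration, and Gutknecht and Röllin (2002) compare the attainable accuracy of six implementations. The bounds of Higham and Knight (1993) for splittings contain sums over powers of the iteration matrix. Those of Greenbaum (1997) for updated residuals contain the largest iterate. Yamazaki and Szyld (2026) refine stationary iterations with residuals in higher precision. GMRES is well-behaved, but it orthogonalizes all its vectors, and its bounds grow with the dimension and the number of steps (Paige, Rozložník and Strakoš (2006)). Closest to our hypothesis is the pseudospectral condition of Higham and Knight (1995) for the computed powers of a matrix to tend to zero.

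We consider stationary multistep methods for which a resolvent is bounded by $1/\varepsilon$ outside a circle of radius $\rho<1$. If the rounding level of one step is at most a small absolute multiple of $\varepsilon$, our algorithm computes in $N$ steps a vector $\bar x$ with

$$(1.1)\quad \|A\bar x+g\|\le C\,(K\zeta\|A\|+D\rho^{N-k_1})\,\|\alpha\|.$$

Here $C$ is absolute, $K$ is the rounding constant of the elementary vector operations, $D$ is determined by the method and $\varepsilon$, and $k_1$ is the length of an initial phase. Transient growth and the number of steps multiply neither the limiting residual nor the required precision. No inner products or products with $A^*$ are used. We know of no earlier result with these properties for nonnormal matrices. The algorithm does need the resolvent information in advance, and we do not try to make the constants small.

Several ingredients are borrowed. The recurrences are those of Manteuffel (1977), in stationary form, and of Eiermann, Niethammer and Varga (1985). Moving the origin without discarding the history is the flying restart with group update of Sleijpen and van der Vorst (1996). Averaging to suppress noise is familiar from Polyak and Juditsky (1992). Passing from a resolvent bound to a mean square bound is the small gain argument of control theory; see Hinrichsen and Pritchard (1986).

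Section 2 describes the methods, and Section 3 estimates perturbed recurrences and averages. Section 4 gives the algorithm, and Section 5 proves (1.1). Section 6 applies it to Hermitian problems, pseudospectra and numerical ranges. Section 7 gives lower bounds for the number of steps and for the precision.

## 2. CHEBYSHEV AND FABER METHODS

Let $A$ and a preconditioner $M$ be nonsingular complex $n\times n$ matrices, let $g\ne0$, and let $\alpha=-A^{-1}g$. Norms are Euclidean or spectral. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. The absolute constants $c,C>0$ may differ between statements.

A stationary method is given by its *symbol*

$$(2.1)\quad \psi(w)=\sum_{j\ge-1}c_jw^{-j},\qquad c_{-1}\ne0,\quad \psi(1)=0 .$$

It determines $x_{k+1}$ from $M\sum_{j\ge-1}c_jx_{k-j}=Ax_k+g$. We assume that for some $\rho\in[\frac12,1)$ and $\varepsilon>0$,

$$(2.2)\quad \Lambda=\sum_{j\ge-1}|c_j|\rho^{-j}<\infty,$$

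$$(2.3)\quad \|(A-\psi(w)M)^{-1}\|\le1/\varepsilon\qquad\text{for all }|w|\ge\rho .$$

Taking $w=1$ gives $\|A^{-1}\|\le1/\varepsilon$. There are three main examples.

(i) The symbol $1-w$ gives $x_{k+1}=x_k-M^{-1}(Ax_k+g)$. This includes the Jacobi, Gauss–Seidel and SOR methods.

(ii) Let $0<a<b$, $p^*=(\sqrt b-\sqrt a)^2/4$ and $q^*=(\sqrt b+\sqrt a)^2/4$. The symbol

$$(2.4)\quad \psi(w)=p^*+q^*-q^*w-p^*/w$$

gives the Chebyshev method on $[a,b]$ with its coefficients replaced by their limits.

(iii) Let $\Omega$ be a compact connected set with connected complement and more than one point, and let $0\notin\Omega$. Let $\phi$ map its complement conformally onto $|u|>1$, with $\phi(\infty)=\infty$. The Green function is $G_\Omega=\ln|\phi|$, extended by zero on $\Omega$. The *Faber method for* $\Omega$ is defined by

$$(2.5)\quad \psi(w)=\phi^{-1}(\phi(0)w),\qquad q=\exp(-G_\Omega(0)),\qquad \rho=\sqrt q .$$

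Thus $\psi$ maps $|w|>q$ onto the complement of $\Omega$. We use this method only for $q\ge\frac14$. If $\Omega$ is an ellipse or a segment, then $c_j=0$ for $j\ge2$ and we have a stationary Chebyshev method.

**Lemma 2.1**

If $\Omega$ lies in the disc $|z|\le b$, its Faber method satisfies $\Lambda\le b\big(3+\sqrt{-\ln(1-q)}\big)$. If $\Omega$ is also convex, then $\Lambda\le5b$.

**Proof**

Write $\phi^{-1}(u)=c_0+\gamma(u+\sum_{j\ge1}\beta_ju^{-j})$. The capacity $|\gamma|$ is at most $b$. So is $|c_0|$, since $c_0$ is the mean of $\phi^{-1}$ on every circle $|u|=R>1$. Hence $\Lambda\le3b+b\sum|\beta_j|\rho^j$. The area theorem, $\sum j|\beta_j|^2\le1$, and the Cauchy–Schwarz inequality give the first bound. For convex $\Omega$ the function $u-\sum j\beta_ju^{-j}$ is starlike, and Clunie (1959) gives $j|\beta_j|\le2/(j+1)$. Thus $\sum|\beta_j|\le2$. ■

## 3. PERTURBED RECURRENCES AND AVERAGES

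For a sequence $v=(v_k)_{k\in\mathbb Z}$ put $(Sv)_k=v_{k+1}$ and $\hat v(w)=\sum v_kw^{-k}$. By Parseval's identity,

$$\|v\|_\rho^2:=\sum_k\rho^{-2k}\|v_k\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat v(\rho e^{i\theta})\|^2d\theta .$$

Consequently, for a Laurent series $\Phi$ which converges absolutely on $|w|=\rho$,

$$(3.1)\quad \|\Phi(S)v\|_\rho\le\max_{|w|=\rho}|\Phi(w)|\;\|v\|_\rho .$$

**Lemma 3.1**

Assume (2.1)–(2.3). Let $f$ have finite support, let $e_k=0$ for all sufficiently negative $k$, and let $(A-M\psi(S))e=f$. Then $\|e\|_\rho\le\|f\|_\rho/\varepsilon$.

**Proof**

The function $(A-\psi(w)M)^{-1}\hat f(w)$ is analytic for $|w|>\rho$, continuous for $|w|\ge\rho$, and has at most a pole at infinity. Its Laurent coefficients satisfy the recurrence. They equal $e_k$, because $c_{-1}M$ is nonsingular. Apply Parseval's identity and (2.3). ■

This is only a mean square bound, so we shall use averages of iterates. Let $m$ be the least integer with $\rho^m\le\frac12$. Then

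$$(3.2)\quad \tfrac14\le\rho^m\le\tfrac12,\qquad \frac1{2m}\le1-\rho\le\ln\frac1\rho\le\frac2m .$$

Define

$$B(w)=\frac1m\sum_{j=0}^{m-1}w^{-j},\qquad B(w)^5=\sum_{j=0}^{5m-5}h_jw^{-j}.$$

Then $0\le h_j\le1/m$ and $\sum h_j=1$. Let $H_k$ be the sum of the coefficients of $w^0,\dots,w^{-k}$ in $B(w)^4$. Thus $0\le H_k\le1$, with $H_k=0$ for $k<0$ and $H_k=1$ for $k\ge4m$. Finally, put

$$(3.3)\quad t_k=\sum_{j=-1}^kc_j=-\sum_{j>k}c_j\quad(k\ge-1),\qquad D_0=\max_{|w|=\rho}|\psi(w)B(w)^4| ,$$

and $t_k=0$ for $k<-1$.

**Lemma 3.2**

(i) $\|\psi(S)H\|_\rho\le D_0\sqrt{2m}$, and $D_0\le4^4\Lambda$.

(ii) For the Faber method, $D_0\lesssim\operatorname{dist}(0,\Omega)$.

**Proof**

By (2.2) and (3.3), $\hat t$ converges absolutely on $|w|=\rho$. There $\hat t(w)=\psi(w)/(1-w^{-1})$. Now $\psi(S)H=B(S)^4t$, and the mean of $|1-w^{-1}|^{-2}$ on that circle is $\rho^2/(1-\rho^2)\le2m$. Also $|B|\le4$ and $|\psi|\le\Lambda$ there. This proves (i).

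Let $z_*$ be a point of $\Omega$ nearest to $0$. The function $F(u)=1/(\psi(q/u)-z_*)$ is univalent in the unit disc, with $F(0)=0$ and $|F(q)|=1/|z_*|$. The distortion theorem (Duren (1983), Chapter 2) gives

$$\left|\frac{F'(u)}{F(u)}\right|\le\frac{1+|u|}{|u|(1-|u|)} .$$

For $|\theta|\le\pi$ put $R=\min(q,1-|\theta|/4)\ge\frac15$. Integrate this inequality radially from $q$ to $R$, along the arc to $Re^{-i\theta}$, and radially to $\rho e^{-i\theta}$. The arc contributes at most $8$, and a radial primitive of the bound is $\ln(|u|/(1-|u|)^2)$. Therefore

$$\frac{|\psi(\rho e^{i\theta})-z_*|}{|z_*|}=\frac{|F(q)|}{|F(\rho e^{-i\theta})|}\lesssim\Big(\frac{1-R}{1-\rho}\Big)^4\lesssim(1+m|\theta|)^4 .$$

On the other hand, for $w=\rho e^{i\theta}$,

$$|B(w)|\le\min\Big(4,\frac5{m|1-w^{-1}|}\Big)\lesssim\frac1{1+m|\theta|}.$$

This proves (ii). ■

## 4. THE AVERAGED ALGORITHM

Choose a number $D$ and integers $k_1$ and $J\ge1$ such that

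$$(4.1)\quad D\ge\max(\varepsilon,\|M\|D_0),\qquad k_1\ge9m,\qquad \rho^{k_1}\le\varepsilon/D .$$

Put $k_l=k_1+5m(l-1)$ for $0\le l\le J$, and $N=k_J$. Let $l(k)$ be the number of indices $l\ge1$ with $k_l\le k$.

The algorithm switches on the vector $g$ gradually and waits $k_1$ steps for the transient to pass. From then on, every $5m$ steps, it moves the origin to an average of the recent iterates. The vector $y_k$ is the iterate measured from the current origin.

**Algorithm 4.1**

$y_k:=0$ for $k\le0$; $\ r_0:=g$;

for $k=0,1,\dots,N-2$:

- if $k+1=k_l$ with $l\ge1$, then $d_l:=\sum_jh_jy_{k-j}$ and $r_l:=Ad_l+r_{l-1}$;
- $v_k:=Ay_k+H_kr_{l(k)}$;
- solve $Ms_k=v_k$;
- $y_{k+1}:=\Big(s_k-\sum_{j=0}^kc_jy_{k-j}-\sum_{l=1}^{l(k+1)}t_{k-k_l}d_l\Big)\big/c_{-1}$;

finally $d_J:=\sum_jh_jy_{N-1-j}$ and $\bar x:=d_1+\dots+d_J$.

There are fewer than $2N$ products with $A$. For a Chebyshev method or a splitting, $t_k=0$ for $k\ge1$. Since the sums can be accumulated, a fixed number of vectors then suffices. A general Faber method stores all $y_k$ and takes $O(N^2)$ vector operations.

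We exclude overflow and underflow, and suppose that the scalar coefficients are given to working precision. Our rounding model has one constant $K\ge1$:

$$(4.2)\quad \|fl(Av+hr)-(Av+hr)\|\le K\zeta(\|A\|\,\|v\|+h\|r\|),\qquad0\le h\le1,$$

$$(4.3)\quad \|Ms-v\|\le K\zeta\|M\|\,\|s\|\quad\text{for the computed solution of }Ms=v,$$

$$(4.4)\quad \Big\|fl\Big(\sum\lambda_jv_j\Big)-\sum\lambda_jv_j\Big\|\le K\zeta\sum|\lambda_j|\,\|v_j\| .$$

Assumption (5.4) of Woźniakowski (1975) implies (4.2), with $K\lesssim1+K_1+K_2$ in his notation. Condition (4.3) is void for $M=I$. For $p$ terms, (4.4) holds with an absolute constant under compensated summation when $p\zeta$ is small, and with a constant of order $\log 2p$ under pairwise summation (Higham (2002), Chapter 4). Both use working precision only.

From now on $y_k,v_k,s_k,d_l,r_l,\bar x$ denote computed vectors. Define, with exact operations,

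$$z_0=0,\qquad z_l=d_1+\dots+d_l,\qquad x_k=y_k+z_{l(k)}\quad(k<N),$$

$$Y_k=\sum_{j\ge-1}|c_j|\,\|y_{k-j}\|+\sum_{l=1}^{l(k+1)}|t_{k-k_l}|\,\|d_l\| .$$

**Lemma 4.1**

If $K\zeta\le\frac12$, then for $0\le k\le N-2$,

$$(4.5)\quad M(\psi(S)x)_k=Ay_k+H_kr_{l(k)}+\xi_k,\qquad \|\xi_k\|\lesssim K\zeta(\|A\|\,\|y_k\|+\|M\|Y_k).$$

**Proof**

By (3.3),

$$(\psi(S)x)_k=\sum_{j\ge-1}c_jy_{k-j}+\sum_{l=1}^{l(k+1)}t_{k-k_l}d_l,$$

which has norm at most $Y_k$. By (4.4) it differs from $s_k$ by at most $K\zeta(\|s_k\|+Y_k)$. Hence $\|s_k\|\le3Y_k$. By (4.3), $\|Ms_k-v_k\|\le3K\zeta\|M\|Y_k$, and so $\|v_k\|\lesssim\|M\|Y_k$. Finally, (4.2) gives first $H_k\|r_{l(k)}\|\lesssim\|v_k\|+\|A\|\,\|y_k\|$, and then

$$\|v_k-Ay_k-H_kr_{l(k)}\|\lesssim K\zeta(\|A\|\,\|y_k\|+\|M\|Y_k).$$

Adding the three errors gives (4.5). ■

## 5. NUMERICAL STABILITY AND WELL-BEHAVIOR

**Theorem 5.1**

There are absolute constants $c,C>0$ with the following property. Assume (2.1)–(2.3) and (4.1)–(4.4). If

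$$(5.1)\quad K\zeta\,(\|A\|+\Lambda\|M\|)\le c\,\varepsilon,$$

then for every $J\ge1$ the vector computed by Algorithm 4.1 satisfies

$$(5.2)\quad \|A\bar x+g\|\le C\,(K\zeta\|A\|+D\rho^{N-k_1})\,\|\alpha\| .$$

**Proof**

Let $\delta$ be the left side of (5.1). Since $\varepsilon\le\|A\|$, we have $K\zeta\le c$. We take $c$ small enough for the absorptions below. The idea is to measure errors from the solution of a nearby system which contains *all* errors of the residual updates, including future ones.

*Step 1. The error equation.* Write $r_l=r_{l-1}+Ad_l+\eta_l$ for $1\le l<J$, and put

$$\Gamma_l=\sum_{l<i<J}\eta_i,\qquad \tilde\alpha=-A^{-1}(g+\Gamma_0),\qquad u_l=\|z_l-\tilde\alpha\| .$$

Then

$$(5.3)\quad r_l=A(z_l-\tilde\alpha)-\Gamma_l,\qquad0\le l<J .$$

Let $e_k=x_k-H_k\tilde\alpha$ for $k<N$. Set $\xi_k=0$ outside $0\le k\le N-2$, and $y_k=0$ for $k\ge N$. Since $H_kz_{l(k)}=z_{l(k)}$, equations (4.5) and (5.3) show that $f=(A-M\psi(S))e$ satisfies

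$$(5.4)\quad f_k=(\psi(S)H)_k\,M\tilde\alpha+H_k\Gamma_{l(k)}-\xi_k,\qquad k\le N-2 .$$

Put $f_k=0$ for $k\ge N-1$ and continue $e$ by the recurrence. By Lemma 3.1,

$$(5.5)\quad E:=\|e\|_\rho\le\|f\|_\rho/\varepsilon<\infty .$$

We shall prove that $E\lesssim P$, where $P=\sqrt m\,\rho^{-k_1}\|\tilde\alpha\|$.

For numbers or vectors $\nu_0,\dots,\nu_J$, with undefined terms taken as zero, let

$$[\nu]^2=m\sum_{l=0}^J\rho^{-2k_l}\|\nu_l\|^2 .$$

Since $4^{-5}\le\rho^{k_{l+1}-k_l}\le2^{-5}$, we have

$$(5.6)\quad \|(\nu_{l(k)})_{k<N}\|_\rho\lesssim[\nu],$$

$$(5.7)\quad [(\nu_{l-1})_l]\lesssim[\nu],\qquad \Big[\Big(\sum_{i>l}\|\nu_i\|\Big)_l\Big]\lesssim[\nu],$$

$$(5.8)\quad \sum_l\|\nu_l\|\lesssim m^{-1/2}\rho^{k_1}[\nu].$$

Indeed, (5.6), which includes all negative $k$, follows from $\sum_{k<k_{l+1}}\rho^{-2k}\lesssim m\rho^{-2k_l}$. After weighting, the two maps in (5.7) are a bounded shift and a convolution with a geometric sequence. Inequality (5.8) follows from Cauchy–Schwarz.

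*Step 2. The averages.* Let $\omega_l$ be the rounding error in forming $d_l$. The indices $k=k_l-1-j$ of this average satisfy $l(k)=l-1$ and $H_k=1$. Thus $y_k=e_k+\tilde\alpha-z_{l-1}$ for these indices, and

$$(5.9)\quad z_l-\tilde\alpha=\sum_jh_je_{k_l-1-j}+\omega_l,\qquad \|\omega_l\|\le K\zeta(\chi_l+u_{l-1}),$$

where $\chi_l=\sum_jh_j\|e_{k_l-1-j}\|$. By convexity,

$$\chi_l^2\le\frac1m\sum_{j=0}^{5m-5}\|e_{k_l-1-j}\|^2 .$$

Different averages use disjoint indices, so $[\chi]\lesssim E$. The term $u_0=\|\tilde\alpha\|$ contributes at most $P$ to $[u]$. Hence (5.9) and (5.7) give $[u]\lesssim P+E+K\zeta[u]$. Absorbing the last term, and using $\|d_l\|\le u_l+u_{l-1}$, we get

$$(5.10)\quad [u]+[d]\lesssim P+E,\qquad[\omega]\lesssim K\zeta(P+E).$$

*Step 3. The residual updates.* By (4.2) and (5.3),

$$\|\eta_l\|\le K\zeta\big(\|A\|\,\|d_l\|+\|A\|u_{l-1}+\|\Gamma_{l-1}\|\big).$$

By (5.7), $[\Gamma]\lesssim[\eta]$. Thus $[\eta]\lesssim K\zeta\|A\|(P+E)+K\zeta[\eta]$, and so

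$$(5.11)\quad [\Gamma]\lesssim K\zeta\|A\|(P+E).$$

*Step 4. The recurrence.* For $k<N$ we have $\|y_k\|\le\|e_k\|+u_{l(k)}$. By (5.6) and (5.10), $\|y\|_\rho\lesssim P+E$.

Let $T_k=\sum_{l\ge1:\,k_l>k}\|d_l\|$ for all integers $k$. By (5.6), (5.7) and (5.10), $\|T\|_\rho\lesssim P+E$. The second expression for $t_k$ in (3.3) gives

$$\sum_{l=1}^{l(k+1)}|t_{k-k_l}|\,\|d_l\|\le\sum_{j\ge0}|c_j|\,T_{k-j}.$$

Convolution with $(|c_j|)$ multiplies the norm $\|\cdot\|_\rho$ by at most $\Lambda$. Lemma 4.1 therefore yields

$$(5.12)\quad \|\xi\|_\rho\lesssim\delta(P+E).$$

By Lemma 3.2(i) and (4.1), the first term of (5.4) has weighted norm at most $D\sqrt{2m}\,\|\tilde\alpha\|\le\sqrt2\,\varepsilon P$. The other two terms are bounded by (5.6), (5.11) and (5.12). With (5.5) this gives

$$\varepsilon E\le\|f\|_\rho\lesssim\varepsilon P+\delta(P+E).$$

Since $\delta\le c\varepsilon$, we conclude that

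$$(5.13)\quad E\lesssim P,\qquad\|f\|_\rho\lesssim\varepsilon P .$$

*Step 5. The final residual.* Apply (5.8) to (5.10) and (5.11), using (5.13):

$$(5.14)\quad \sum_l\|d_l\|\lesssim\|\tilde\alpha\|,\qquad\|\omega_J\|\lesssim K\zeta\|\tilde\alpha\|,\qquad\|\Gamma_0\|\lesssim K\zeta\|A\|\,\|\tilde\alpha\| .$$

Hence $\|\bar x-z_J\|\lesssim K\zeta\|\tilde\alpha\|$ by (4.4). Also $\|\tilde\alpha-\alpha\|\le\|\Gamma_0\|/\varepsilon\le\frac12\|\tilde\alpha\|$, so $\|\tilde\alpha\|\le2\|\alpha\|$.

Since $Ae=M\psi(S)e+f$, the sequence $Q=B(S)^4Ae$ satisfies, by (3.1) and (5.13),

$$\|Q\|_\rho\le DE+4^4\|f\|_\rho\lesssim DP .$$

The fifth factor $B$ turns this into a bound at a single index:

$$(5.15)\quad \|(B(S)Q)_{N-1}\|\le\Big(\frac1m\sum_{k=N-m}^{N-1}\|Q_k\|^2\Big)^{1/2}\lesssim\frac{\rho^N}{\sqrt m}DP=D\rho^{N-k_1}\|\tilde\alpha\| .$$

By (5.9) and the definition of $\tilde\alpha$,

$$A\bar x+g=A(\bar x-z_J)+(B(S)Q)_{N-1}+A\omega_J-\Gamma_0 .$$

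The bounds just obtained for these four terms prove (5.2). ■

**Corollary 5.1**

Under the assumptions of Theorem 5.1, with $c$ sufficiently small, let $D\rho^{N-k_1}\le K\zeta\|A\|$. Then there is a matrix $\Delta A$ such that

$$(5.16)\quad (A+\Delta A)\bar x+g=0,\qquad\|\Delta A\|\lesssim K\zeta\|A\|,\qquad\|\bar x-\alpha\|\lesssim K\zeta\kappa(A)\|\alpha\| .$$

The smallest admissible $k_1$ and $J$ give $N\lesssim m\ln\big(D/(K\zeta\|A\|)\big)$.

**Proof**

The last inequality in (5.16) follows from (5.2). Since $K\zeta\kappa(A)\le c$, it gives $\|\alpha\|\le2\|\bar x\|$. Take $\Delta A=-(A\bar x+g)\bar x^*/\|\bar x\|^2$. The bound on $N$ follows from (3.2), (4.1) and $K\zeta\|A\|\le c\varepsilon\le cD$. ■

## 6. CHOICE OF THE METHOD

We first return to Hermitian problems.

**Corollary 6.1**

Let $A=A^*>0$ and $M=M^*>0$. Let the eigenvalues of $M^{-1}A$ lie in $[\mu,b]$, and let $0<\mu\le a<b$. If $K\zeta\kappa(M)\,b/\mu\le c$, then Algorithm 4.1 with the Chebyshev symbol (2.4) and suitable parameters attains (5.16) in $N\lesssim(\sqrt{ab}/\mu)\ln(1/\zeta)$ steps.

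**Proof**

On $[\sqrt{p^*/q^*},1]$ the function $\psi$ is concave and decreases from $a$ to $0$, with $\psi'(1)=-\sqrt{ab}$. Define $\rho_0$ in this interval by $\psi(\rho_0)=\mu/2$, and put $\rho=\max(\frac12,\rho_0)$. Concavity gives $1-\rho_0\ge\mu/(2\sqrt{ab})$, so $m\lesssim\sqrt{ab}/\mu$.

For $|w|\ge\rho$ the point $z=\psi(w)$ lies on or outside the ellipse with foci $a,b$ through $\mu/2$. That is, $|z-a|+|z-b|\ge a+b-\mu$. On $[\mu,b]$ the same sum is at most $a+b-2\mu$. Hence $\operatorname{dist}(z,[\mu,b])\ge\mu/2$. Writing

$$A-zM=M^{1/2}(M^{-1/2}AM^{-1/2}-zI)M^{1/2}$$

gives (2.3) with $\varepsilon=\mu/(2\|M^{-1}\|)$. Finally, $\Lambda\le3b$ and $\mu\|M\|\le\|A\|\le b\|M\|$. Apply Corollary 5.1 with $D=4^4\Lambda\|M\|$. ■

**Remark**

For $M=I$ and $\mu=\min(a,\lambda_{\min})$, the precision condition is that of Woźniakowski's theorem up to a constant. The conclusion is now well-behavior, and the error bound contains $\kappa(A)$ in place of $b/\mu$. Unlike his algorithm, ours uses $\mu$ to set the length of the averages. ■

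In the rest of the paper $M=I$.

**Corollary 6.2**

Let $\Omega$ be as in Section 2(iii), with $q\ge\frac14$, $a=\min_\Omega|z|$ and $b=\max_\Omega|z|$. Suppose that $\|(A-zI)^{-1}\|\le1/\varepsilon$ for all $z\notin\Omega$, and that

$$(6.1)\quad K\zeta\Big(\|A\|+b+b\sqrt{-\ln(1-q)}\Big)\le c\,\varepsilon .$$

Then Algorithm 4.1 with the Faber method for $\Omega$ attains (5.16) in

$$N\lesssim\frac1{G_\Omega(0)}\ln\frac{a+\varepsilon}{K\zeta\|A\|}$$

steps. For convex $\Omega$, in particular for the Chebyshev method on an ellipse, the square root term in (6.1) can be omitted.

**Proof**

Lemma 2.1 gives (5.1). Lemma 3.2(ii) permits $D\lesssim a+\varepsilon$, and (3.2) gives $m\le4/G_\Omega(0)$. Apply Corollary 5.1. ■

Next let $W(A)=\{v^*Av:\|v\|=1\}$ be the numerical range. We replace the interval $[a,b]$ by a convex set and keep the precision condition linear in $b/a$.

**Corollary 6.3**

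Let $\Sigma\supset W(A)$ be compact and convex, with $a=\min_\Sigma|z|>0$ and $b=\max_\Sigma|z|\ge2a$. Let $z_*$ be its point nearest to $0$. Suppose that $K\zeta b/a\le c$ and $CK\zeta\|A\|\le\tau\le a/4$. Then Algorithm 4.1 with the Faber method for $\Omega=2\Sigma-z_*$ gives

$$(6.2)\quad \|A\bar x+g\|\le\tau\|\bar x\|\qquad\text{in}\qquad N\lesssim\frac{\ln(a/\tau)}{G_\Sigma(0)}\quad\text{steps}.$$

**Proof**

Rotate the plane so that $z_*=a$. Then $\Sigma\subset\Omega\subset\{\operatorname{Re}z\ge a\}$. Harnack's inequality in the half-plane $\operatorname{Re}z<a$ gives

$$G_\Omega(0)=G_\Sigma(a/2)\ge\tfrac12G_\Sigma(0).$$

The set $\Omega$ contains a segment of length $2a$ starting at $a$. Comparison with its Green function gives $\cosh G_\Omega(0)\le2$, so $q\ge\frac14$.

We now verify (2.3) with $\varepsilon$ of order $a$. Up to an additive constant, $G_\Omega(z)$ is the integral of $\ln|z-t|$ against a probability measure on $\Omega$ (Ransford (1995)). For $|z-a|\le a/2$ put $z'=a/2+i\operatorname{Im}z$. Then $|z-t|\le|z'-t|$ for all $t\in\Omega$. Using Harnack's inequality again,

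$$G_\Omega(z)\le G_\Omega(z')\lesssim G_\Omega(0).$$

Moreover, $G_\Omega$ vanishes on a radius of the disc $|z-a|\le a/2$. In the disc slit along this radius, the harmonic measure of the circle at $z$ is at most $(4/\pi)\sqrt{2|z-a|/a}$. By the maximum principle,

$$G_\Omega(z)\lesssim G_\Omega(0)\sqrt{|z-a|/a},\qquad |z-a|\le a/2 .$$

Hence $V=\{z:G_\Omega(z)<\frac12G_\Omega(0)\}$ contains a disc of radius $c'a$ about $a$, with $c'>0$ absolute.

The level curves of the Green function of a convex set are convex, so $V$ is convex. Each $z\in\Sigma$ is the midpoint of $a$ and $2z-a\in V$. Thus $V$ contains the disc of radius $c'a/2$ about $z$. Now $\psi(w)\notin V$ for $|w|\ge\rho$, and $\|(A-zI)^{-1}\|\le1/\operatorname{dist}(z,W(A))$ outside $W(A)$. This gives (2.3) with $\varepsilon=c'a/2$.

We have $\|A\|\le2b$, and $\Lambda\le15b$ by Lemma 2.1, so (5.1) holds. By Lemma 3.2 we may take $D\lesssim a$ and $k_1\lesssim m\lesssim1/G_\Sigma(0)$. For a suitable $N$ of the size (6.2), Theorem 5.1 gives $\|A\bar x+g\|\le\tau\|\alpha\|/2$. Since $\|A^{-1}\|\le1/a$, this also gives $\|\alpha\|\le2\|\bar x\|$. ■

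A shift removes the restriction on the condition number.

**Corollary 6.4**

Let $A$, possibly singular, have its numerical range in the closed sector $\Sigma_\theta=\{|z|\le b,\ |\arg z|\le\theta\}$, where $0\le\theta\le\pi/2$. If $CK\zeta b\le\tau\le b$, a vector with $\|A\bar x+g\|\le\tau\|\bar x\|$ can be computed in $N\lesssim(b/\tau)^{p}$ steps, where $p=\pi/(2\pi-2\theta)$.

**Proof**

Put $\sigma=\tau/2$. Since $\|A+\sigma I\|\ge\max(\|A\|,\sigma)$, products with $A+\sigma I$ satisfy (4.2) with a constant of order $K$. Apply Corollary 6.3 to this matrix, with the set $\sigma+\Sigma_\theta$ and tolerance $\sigma/4$. Then $\|A\bar x+g\|\le\frac54\sigma\|\bar x\|$ and $N\lesssim1/G_{\Sigma_\theta}(-\sigma)$.

On $|z|=2b$ we have $G_{\Sigma_\theta}\ge\ln2$. Compare $G_{\Sigma_\theta}$ with $(\ln2)\operatorname{Re}(-z/2b)^p$ in the domain $|z|<2b$, $|\arg(-z)|<\pi-\theta$. The maximum principle gives $G_{\Sigma_\theta}(-\sigma)\ge(\ln2)(\sigma/2b)^p$. ■

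In exact arithmetic the rate for $\theta=0$ is due to Dereziński, Nakatsukasa and Rebrova (2026), who leave finite precision open. Chen, Epperly, Mahoney, Meyer and Urschel (2026) derive backward error bounds from the Green function of a circular sector. What Corollary 6.4 adds is that the rate persists down to the rounding level.

## 7. SHARPNESS

The first bound is a version of the classical argument for normal matrices; compare Greenbaum and Gurvits (1994).

**Theorem 7.1**

Let $\Sigma$ and $a$ be as in Corollary 6.3. For every $N$ there are a normal matrix $A$ with $W(A)\subset\Sigma$ and a vector $g\ne0$ such that

$$\|Ax+g\|\ge\tfrac a2\exp(-NG_\Sigma(0))\,\|x\|\qquad\text{for all }x\in\operatorname{span}(g,Ag,\dots,A^{N-1}g).$$

**Proof**

Put $\gamma=\exp(-NG_\Sigma(0))$. By the Bernstein–Walsh inequality, $\max_\Sigma|p|\ge\gamma$ for every polynomial $p$ of degree at most $N$ with $p(0)=1$. By the minimax theorem there is a probability measure $\nu$ on $\Sigma$ with $\int|p|^2d\nu\ge\gamma^2$ for all such $p$. Only finitely many moments are involved. By Carathéodory's theorem we may therefore take $\nu$ to consist of masses $\nu_i$ at finitely many points $\lambda_i$.

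Let $A=\operatorname{diag}(\lambda_i)$, $\alpha=(\sqrt{\nu_i})$ and $g=-A\alpha$. Every admissible $x$ equals $\alpha-p(A)\alpha$ for some such $p$. With $t=\|p(A)\alpha\|\ge\gamma$ we have $\|Ax+g\|\ge at$ and $\|x\|\le1+t$. Finally, $t/(1+t)\ge\gamma/2$. ■

Thus, even in exact arithmetic, a Krylov method needs a space of dimension at least $\ln(a/2\tau)/G_\Sigma(0)$ to guarantee the inequality in (6.2) in all dimensions. This matches Corollary 6.3 up to a constant factor.

For the precision, let $\mathcal P_\delta=\{z:\sigma_{\min}(A-zI)\le\delta\}$ be the closed $\delta$-pseudospectrum.

**Theorem 7.2**

Let $\delta\|A^{-1}\|\le\frac13$, and let $0$ lie in a bounded component of the complement of $\mathcal P_\delta$. For every polynomial $s$ there are $g\ne0$ and $\Delta A$ with $\|\Delta A\|\le\delta$ such that $x=s(A+\Delta A)g$ satisfies $\|x-\alpha\|\ge\frac12\|\alpha\|$.

**Proof**

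Let $p(z)=1+zs(z)$. The maximum principle gives $\lambda\in\mathcal P_\delta$ with $|p(\lambda)|\ge1$. Choose a unit vector $v$ with $\|(A-\lambda I)v\|\le\delta$, and put $\Delta A=-(A-\lambda I)vv^*$ and $g=-\lambda v$. Then $(A+\Delta A)v=\lambda v$. Hence $x=v-p(\lambda)v$ and $\alpha=v+A^{-1}\Delta A\,v$. It follows that $\|x-\alpha\|\ge\frac23$ and $\|\alpha\|\le\frac43$. ■

For $\delta=K\zeta\|A\|$, the model (4.2) allows every product $Av$ to be returned as $(A+\Delta A)v$. In this model, under the assumptions of Theorem 7.2, no method made of products with $A$ and linear combinations with coefficients independent of $g$ can guarantee a relative error below $\frac12$.

Conversely, let $0$ lie in the unbounded component of the complement of $\mathcal P_\varepsilon$. Remove from the disc $|z|\le2\|A\|$ a sufficiently thin channel which joins $0$ to the exterior and avoids $\mathcal P_\varepsilon$. The remaining set $\Omega$ satisfies the geometric and resolvent assumptions of Corollary 6.2. For such methods and matrices with $K\zeta\kappa(A)\le\frac13$, the sufficient pseudospectral level (6.1) therefore exceeds the necessary level $K\zeta\|A\|$ by a factor of order $1+\sqrt{-\ln(1-q)}$. We do not know whether the square root can be removed for nonconvex sets.
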